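# Size-constrained graph partitioning polytope: When can the two size bounds be convexified separately?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the polytope of the partitions of $n$ items into clusters of size at least $L$ and at most $U$, where $2\le L\le U<n$. We compare it with the intersection of the two polytopes obtained by imposing one bound at a time. We prove that they coincide if and only if $U\lfloor n/L\rfloor\le n+1$ or $(n,L,U)=(6,2,4)$. When $L<U$ and $n\ge L(L+3)$, the intersection is not even contained in the polytope with size bounds $2$ and $n-L-2$. For fixed $L$ and $U\ge L+2$, membership in the two-sided polytope is NP-complete even when the input includes a convex decomposition in each one-sided polytope.

## 1 Introduction

Many clustering problems restrict the sizes of the clusters. An upper bound typically expresses a capacity, as when the nodes of a network are grouped around switches. A lower bound typically expresses that a district or a team must be large enough to be viable.

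Three polytopes have been studied for these problems. The first has only an upper bound on the cluster sizes (Sørensen [11]). The second has only a lower bound (Ji and Mitchell [6]). The third has both (Özsoy and Labbé [8], [9]; see also [7]).

The third polytope lies in the intersection of the first two and has the same integer points. In this paper we ask when it equals that intersection. When it does, complete descriptions of the one-sided polytopes would together describe the two-sided one. When it does not, some necessary cutting planes can only be found by considering both bounds at once. To our knowledge, this question has not been addressed before.

For $n$ items and bounds $2\le L\le U<n$, we show that equality holds exactly when $U\lfloor n/L\rfloor\le n+1$ and in one sporadic case, $(n,L,U)=(6,2,4)$ (Theorem 5.1).

We then examine how far equality can fail. For $n\ge L(L+3)$, there is a point that is a mixture of partitions with clusters of size at least $L$, and also a mixture of partitions with clusters of size at most $L+1$. Yet every mixture that produces it uses a singleton or a cluster of size $n-L-1$ (Theorem 6.1). Finally, for fixed $U\ge L+2$, it is NP-complete to decide whether two given one-sided mixtures with the same mean can be replaced by a two-sided one (Theorem 6.2).

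The notation is collected in Section 2. Section 3 states the problem and relates it to earlier work.

## 2 Notation

Let $(V,E)$ be the complete graph on $n$ nodes. The classes of a partition $\pi=(N_1,\dots,N_s)$ of $V$ are called *subcliques*. The vector $w^\pi\in\{0,1\}^E$ has $w^\pi_{uv}=1$ exactly when $u$ and $v$ lie in the same subclique. The one-class partition gives the all-ones vector $\mathbf 1$. An *sc-partition* is a partition with $L\le|N_i|\le U$ for all $i$. The bounds $L$ and $U$ are called $F_L$ and $F_U$ in [8].

We write $S+u$ and $S-u$ for adding and removing a node. For $g\in\mathbb R^E$, we put $g(F)=\sum_{e\in F}g_e$ and $g(u,S)=\sum_{v\in S}g_{uv}$. The set of edges with exactly one endnode in $S$ is $\delta(S)$, and its incidence vector is $\chi^S$. Every partition satisfies

$$\mathbf 1-w^\pi=\tfrac12\sum_i\chi^{N_i},\qquad n+2w^\pi(E)=\sum_i|N_i|^2. \tag{2.1}$$

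A *representation* of $w\in\mathbb R^E$ is a probability distribution on partitions under which $w^\pi$ has mean $w$. It *uses* the partitions of positive probability. If an inequality is valid for all partitions and tight at $w$, then it is tight for every partition used. We apply this to $0\le w_e\le1$ and to the triangle inequalities $w_{uv}+w_{vx}-w_{ux}\le1$.

## 3 Problem definition and formulation

The size-constrained graph partitioning polytope is

$$\mathcal P^{lu}(n,L,U)=\operatorname{conv}\{w^\pi:\pi\text{ is an sc-partition}\}.$$

Its one-sided relaxations are $\mathcal P^l(n,L)=\mathcal P^{lu}(n,L,n)$ and $\mathcal P^u(n,U)=\mathcal P^{lu}(n,1,U)$. We study

$$\mathcal Q(n,L,U)=\mathcal P^l(n,L)\cap\mathcal P^u(n,U),$$

omitting the parameters when they are clear. The integer points of $\mathcal Q$ are the sc-partitions, so $\mathcal Q=\mathcal P^{lu}$ if and only if $\mathcal Q$ is integral. This is trivially the case when $L=1$ or $U\ge n$. Hence we assume $2\le L\le U<n$.

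The following work is closest to ours.

- Grötschel and Wakabayashi [5] study the polytope without size bounds. Facets of $\mathcal P^l$ and $\mathcal P^u$ are given in [6] and [11], respectively.
- Özsoy and Labbé [8], [9] determine when $\mathcal P^{lu}$ is non-empty, compute its dimension, and give several classes of facets.
- With item-to-cluster variables and a fixed set of labelled clusters, the constraint matrix is totally unimodular (see [2, Section 5.3]). There the two bounds can always be convexified separately. The compatibility of lower and upper bounds in flow and orientation problems is known as the linking property (see [4]).
- Our constructions borrow two ideas from the theory of cuts: the bicycle odd wheel inequality of Barahona and Mahjoub [1], and the $\ell_1$-rigidity of cycle metrics (see [3]). We prove the facts we need about them.

## 4 Non-emptiness and dimension of $\mathcal Q$

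In this section and the next, we write

$$k=\lfloor n/L\rfloor,\qquad n=qU+r\quad\text{with }1\le r\le U.$$

Thus $q\ge1$. Let $e^-$ be the minimum of $w(E)$ over $\mathcal P^l$, and let $e^+$ be its maximum over $\mathcal P^u$. Let $\bar w(s)$ be the multiple of $\mathbf 1$ whose coordinates sum to $s$.

**Lemma 4.1.** *Among the partitions in $\mathcal P^l$, the value $e^-$ is attained exactly by those with $k$ subcliques whose sizes differ by at most one. Among the partitions in $\mathcal P^u$, the value $e^+$ is attained exactly by those with sizes $U,\dots,U,r$. Moreover, $\bar w(s)\in\mathcal P^l$ for $e^-\le s\le|E|$, and $\bar w(s)\in\mathcal P^u$ for $0\le s\le e^+$.*

*Proof.* Moving a node from one subclique to another that is at least as large increases $w^\pi(E)$. This gives the first two claims, since a partition in $\mathcal P^l$ has at most $k$ subcliques. Averaging over the permutations of $V$ gives $\bar w(e^-)\in\mathcal P^l$ and $\bar w(e^+)\in\mathcal P^u$. Finally, $\mathbf 1\in\mathcal P^l$ and $\mathbf 0\in\mathcal P^u$. $\square$

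**Theorem 4.1.**

*(i) If $kU<n$, then $\mathcal Q=\mathcal P^{lu}=\emptyset$.*

*(ii) If $kU\in\{n,n+1\}$, then $\mathcal Q=\mathcal P^{lu}\ne\emptyset$, and $w(E)$ is constant on this polytope.*

*(iii) If $kU\ge n+2$, then $\mathcal P^{lu}\neq\emptyset$ and $\dim\mathcal Q=\dim\mathcal P^l$.*

*Proof.* (i) By (2.1), $n+2w(E)\ge n^2/k>nU$ on $\mathcal P^l$, whereas $n+2w(E)\le nU$ on $\mathcal P^u$.

(ii) The two families of extremal partitions in Lemma 4.1 coincide. So they consist of sc-partitions, and $e^-=e^+$. Every $w\in\mathcal Q$ has $w(E)=e^+$, so a representation of $w$ in $\mathcal P^u$ uses only these partitions.

(iii) A partition attaining $e^-$ is now an sc-partition with at least two subcliques of size less than $U$. Moving a node from the smaller of these two to the other shows that $e^-<e^+$.

The average of the vertices of $\mathcal P^l$ is a multiple of $\mathbf 1$ in its relative interior, and the same holds for $\mathcal P^u$. Hence $\bar w(s)$ lies in both relative interiors when $e^-<s<e^+$. The claim follows because $\mathcal P^u$ contains $\mathbf 0$ and the unit vectors, and so is full-dimensional. $\square$

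The simplest obstruction to equality is that the lower bound may exclude the sizes $U,\dots,U,r$. The same effect underlies the numbers $\phi_i^U$ in [8, Section 6.2].

**Proposition 4.1.** *If $\mathcal P^{lu}\ne\emptyset$ and $r<L$, then $\mathcal Q\ne\mathcal P^{lu}$.*

*Proof.* Non-emptiness gives $e^-\le e^+$, so $\bar w(e^+)\in\mathcal Q$. By Lemma 4.1, every sc-partition has $w^\pi(E)<e^+$. $\square$

## 5 Integrality of $\mathcal Q$

The remaining triples will be reduced to Proposition 4.1 or to the case $n=L+U$. We begin with two technical lemmas.

**Lemma 5.1.** *Let $L\le b\le U$. If $\mathcal Q(n,L,U)\ne\mathcal P^{lu}(n,L,U)$, then $\mathcal Q(n+b,L,U)\ne\mathcal P^{lu}(n+b,L,U)$.*

*Proof.* Take $w\in\mathcal Q\setminus\mathcal P^{lu}$. Add the same subclique of $b$ new nodes to every partition in its two one-sided representations. The resulting point lies in $\mathcal Q(n+b,L,U)$. Its new coordinates are $0$ or $1$, so every partition used by any of its representations has the added subclique. Deleting that subclique from a representation by sc-partitions would give $w\in\mathcal P^{lu}$. $\square$

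**Definition 5.1.** *Let $n=L+U$. A set $S\subset V$ is balanced if $L\le|S|\le U$. Given an inequality $c(\delta(S))\ge c_0$ that holds for all balanced sets, a root is a balanced set attaining equality.*

**Lemma 5.2.** *Let $n=L+U$, and suppose $c(\delta(S))\ge c_0>0$ for all balanced $S$. Let $\Gamma$ be a group of permutations of $V$ preserving $c$. Suppose there are a root $S_0$ and a node $z\in S_0$ such that $g(z,S_0-z)<0$ for every $\Gamma$-invariant solution $g$ of*

$$g(\delta(S))=1\quad\text{for all roots }S. \tag{5.1}$$

*Then $\mathcal Q\ne\mathcal P^{lu}$.*

*Proof.* The invariant solutions form an affine space containing $c/c_0$. The linear function $g(z,S_0-z)$ is negative on this space, so it is constant there. Write its value as $\theta-1$, with $\theta<1$.

Let $\pi=(\{z\},S_0-z,V\setminus S_0)$, and let $y$ be the $\Gamma$-average of $\mathbf 1-w^\pi$. If $g$ solves (5.1), then so does its $\Gamma$-average $\bar g$, and

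$$g^Ty=\bar g^T(\mathbf 1-w^\pi)=\theta.$$

The equation $g^Ty=\theta$ is therefore a linear combination of the equations (5.1). That is, $y=\sum\alpha_S\chi^S$ and $\sum\alpha_S=\theta$ for some real numbers $\alpha_S$ indexed by the roots.

Let $\bar y$ be the average of $\chi^S$ over all roots. For small $\varepsilon>0$,

$$x=(1-\varepsilon)\bar y+\varepsilon y=\sum\beta_S\chi^S,\qquad \beta_S\ge0,\quad \sum\beta_S<1.$$

The first expression shows that $w=\mathbf 1-x$ lies in $\mathcal P^u$. The second gives

$$w=\Big(1-\sum\beta_S\Big)\mathbf 1+\sum\beta_S(\mathbf 1-\chi^S)\in\mathcal P^l,$$

and $c^T(\mathbf 1-w)=c_0\sum\beta_S<c_0$. On the other hand, an sc-partition has at least two subcliques, all balanced. By (2.1), the inequality $c^T(\mathbf 1-w)\ge c_0$ is valid for $\mathcal P^{lu}$. $\square$

### 5.1 The Case $n=L+U$

**Proposition 5.1.** *Suppose $n=L+U$, $U\ge L+2$ and $(L,U)\ne(2,4)$. Then $\mathcal Q\ne\mathcal P^{lu}$.*

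*Proof.* We apply Lemma 5.2, distinguishing two cases.

*Case 1: $U\ge6$ or $(L,U)=(3,5)$.* Choose six nodes $A=\{1,2,3,4,5,z\}$ and put $B=V\setminus A$. Then $|B|\ge L$ if $U\ge6$, and $|B|=2$ otherwise. For $S\subseteq V$, write $\chi=\chi^S$ and define

$$\begin{aligned}
\mu(S)&=|S\cap\{1,3,5\}|-|S\cap\{z\}|,\\
h(S)&=\chi_{z1}+\chi_{z3}+\chi_{z5}+(\chi_{12}+\chi_{23}-\chi_{13})+(\chi_{34}+\chi_{45}-\chi_{35}),\\
\tau(S)&=\begin{cases}2-\chi_{z2}-\chi_{z4}-\chi_{24}&\text{if }U\ge6,\\0&\text{if }(L,U)=(3,5),\end{cases}\\
\Phi(S)&=(U-L)\big(h(S)+\tau(S)-1\big)+(n-2|S|)\big(\mu(S)-1\big).
\end{aligned}$$

The two bracketed terms in $h$, and also $\tau$, take values in $\{0,2\}$. (For $U\ge6$, $\Phi$ comes from a switched bicycle odd wheel inequality in which the imbalance of the cut takes the place of one node.) Since

$$(n-2|S|)(\mu(S)-1)=\sum_{uv\in\delta(S)}\big(\mu(u)+\mu(v)\big)-n,$$

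we can write $\Phi(S)=c(\delta(S))-c_0$. Here $c$ is invariant under the group $\Gamma$ of permutations of $B$. The constant $c_0=-\Phi(\emptyset)$ equals $2L$ if $U\ge6$, and $10$ otherwise.

We first show that $\Phi(S)\ge0$ for balanced $S$. Since $\mu(V)=2$, after complementing $S$ we may assume $\mu(S)\le1$. As $n-2|S|\le U-L$, it suffices to prove

$$h(S)+\tau(S)+\mu(S)\ge2.$$

Let $j=|S\cap\{1,3,5\}|$.

- If $z\in S$, then $h(S)\ge3-j$ and $\mu(S)=j-1$.
- If $z\notin S$ and $j=1$, then $h(S)\ge1$ and $\mu(S)=1$.
- If $z\notin S$, $j=0$ and $S$ contains $2$ or $4$, then $h(S)\ge2$ and $\mu(S)=0$.
- Otherwise $S\subseteq B$. This forces $U\ge6$, and then $\tau(S)=2$ and $\mu(S)=0$.

Next consider the sets

$$T_1=\{1,2\},\quad T_2=\{2,3\},\quad T_3=\{3,4\},\quad T_4=\{4,5\},\quad T_5=\{5,1,z\}.$$

Each has $\mu=1$, $h=1$ and $\tau=0$. Hence every balanced set that meets $A$ in some $T_i$ is a root.

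Let $g$ be an invariant solution of (5.1), and fix distinct $b,b'\in B$. There is a set $S$ of size $L$ that avoids $b,b'$ and meets $A$ in some $T_i$: use $T_1$ if $U\ge6$, and $T_5$ otherwise. The sets $S$, $S+b$, $S+b'$ and $S+b+b'$ are all roots. The alternating sum of their equations gives $g_{bb'}=0$. Thus $g$ vanishes inside $B$, and we can write

$$g(\delta(b))=g(b,A)=2\lambda.$$

For each $i$, choose $S$ of size $\max\{L,|T_i|\}$ with $S\cap A=T_i$ and $b\notin S$. Comparing the roots $S$ and $S+b$ gives $g(b,T_i)=\lambda$. The five sets $T_i$ cover $z$ once and every other node of $A$ twice. Hence $5\lambda=4\lambda-g_{bz}$, that is, $g_{bz}=-\lambda$.

Let $S_0$ consist of $z$ and $L-1$ nodes of $B$. It has $\mu=-1$, $h=3$ and $\tau=0$, so it is a root, and

$$g(z,S_0-z)=-(L-1)\lambda.$$

It remains to prove $\lambda>0$. If $U\ge6$, every $L$-subset of $B$ is a root, which gives $2L\lambda=1$.

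Suppose $(L,U)=(3,5)$. A set of size $3$ is then a root exactly when $h+\mu=2$. For $i\in\{1,4\}$, both $T_i+b$ and $T_i+z$ are roots. Since $g(b,T_i)=\lambda$, we have $g(\delta(T_i))=g(\delta(T_i+b))=1$, and therefore $2g(z,T_i)=g(\delta(z))$. Adding the equations for $i=1,4$ gives $g_{z3}+2g_{zb}=0$, so $g_{z3}=2\lambda$. Also,

$$g_{b3}=g(b,A)-g(b,T_1)-g(b,T_4)-g_{bz}=\lambda.$$

The roots $\{z,b,b'\}$, $\{3,b,b'\}$ and $\{z,3,b\}$ now yield

$$g(\delta(z))+8\lambda=1,\qquad g(\delta(3))=1,\qquad g(\delta(z))+g(\delta(3))-2\lambda=1.$$

Hence $\lambda=1/10$.

*Case 2: $(L,U)=(2,5)$.* Split $V$ into sets $A$ and $B$ of sizes $4$ and $3$. Let $c$ be $-1$ inside $A$, $0$ inside $B$, and $1$ between them. A set $S$ with $i$ nodes in $A$ and $j$ nodes in $B$ has

$$c(\delta(S))=2+(i-2)(i+1-2j).$$

For $i+j\in\{2,3\}$ this is at least $2$, with equality at $(i,j)=(2,0),(2,1),(1,1)$. The other balanced sets are complements of these.

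Let $\Gamma$ consist of the permutations preserving $A$. An invariant solution of (5.1), with values $\alpha$ inside $A$, $\beta$ inside $B$ and $\gamma$ between them, satisfies

$$4\alpha+6\gamma=4\alpha+2\beta+6\gamma=3\alpha+2\beta+5\gamma=1.$$

Thus $\alpha=-1/2$, and Lemma 5.2 applies with $S_0$ a pair in $A$. $\square$

The excluded triple is a true exception.

**Proposition 5.2.** $\mathcal Q(6,2,4)=\mathcal P^{lu}(6,2,4)$.

*Proof.* The polytope $\mathcal P^{lu}(6,2,4)$ is full-dimensional by [8, Theorem 4.2]. We show that each of its facet-defining inequalities is valid for $\mathcal P^l$ or for $\mathcal P^u$.

Here $\mathcal P^l=\operatorname{conv}(\mathcal P^{lu}\cup\{\mathbf 1\})$. So we only need to consider an inequality violated by $\mathbf 1$, which we write as $c^T(\mathbf 1-w)\ge1$. Every partition in $\mathcal P^u$ refines a balanced bipartition. It therefore suffices to prove $c\ge0$.

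By (2.1), the left-hand side is at least $3/2$ at an sc-partition with three subcliques. Hence the tight bipartitions determine $c$ uniquely, and there are at least $15$ of them.

Regard each edge $e$ as a two-node set, and put $y_e=c(\delta(e))-1\ge0$ and $Y=y(E)$. A *bisection* $\beta$ is a partition $(T,V\setminus T)$ with $|T|=3$. Let $I(\beta)$ be the set of its six inner edges. Counting in each coordinate shows that

$$4\sum_{e\in I(\beta)}\chi^e-\sum_{e\in E}\chi^e=8\chi^T,$$

and that $2\sum_{e\in\delta(f)}\chi^e-\sum_{e\in E}\chi^e$ is $8$ times the unit vector of the edge $f$. Consequently,

$$8\big(c(\delta(T))-1\big)=4y(I(\beta))-(Y-1),\qquad 8c_f=2y(\delta(f))-(Y-1). \tag{5.2}$$

In particular, $c\mapsto y$ is an affine bijection of $\mathbb R^E$. If $Y\le1$, then $c\ge0$.

Suppose $Y>1$. Put $\eta=(Y-1)/4$ and $F=\{e:y_e>0\}$. A bisection is tight exactly when $y(I(\beta))=\eta$. Say that $\beta$ *covers* the edges of $I(\beta)$. We have three facts.

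(a) There are at least $|F|$ tight bisections, because exactly $15-|F|$ of the other bipartitions are tight.

(b) Every $e\in F$ is covered by a tight bisection. Otherwise the unit vector of $e$ would solve all the tight equations in $y$, and uniqueness would give $Y=1$.

(c) No four or fewer tight bisections cover $F$, since that would give $Y\le4\eta=Y-1$.

A minimal family of tight bisections covering $F$ thus has at least five members. By minimality, there are tight bisections $\beta_1,\dots,\beta_5$ and edges $e_1,\dots,e_5\in F$ with $e_i\in I(\beta_j)$ if and only if $i=j$.

Suppose these edges form a spanning tree. Properly colour the tree with signs $\pm1$, and let $\sigma$ be the sum of the signs. The bisection $\beta_i$ arises by reversing the signs on one component of the tree minus $e_i$. So both components have sign sum $\sigma/2$. At a node of degree $d$ and sign $\epsilon$, this gives $\sigma=\epsilon+d\sigma/2$. We may assume that some leaf is positive. Then $\sigma=2$, so there are four positive nodes, and all are leaves. But each of the five edges has a positive endnode, a contradiction.

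Hence the edges contain a cycle. Every cut meets this cycle in an even number of edges. Taking $\beta_i$ with $e_i$ on the cycle shows that its length is odd, and then no $e_j$ can lie off it. So we may write $e_i=\{i,i+1\}$, with indices modulo $5$.

Now $\beta_i$ has the side $\{i,i+1,i+3\}$. The other five bisections have the sides $\{i,i+1,i+2\}$. The four bisections with sides

$$\{1,2,3\},\quad\{3,4,1\},\quad\{4,5,2\},\quad\{5,1,3\}$$

cover all of $E$, and the last three are $\beta_3,\beta_4,\beta_5$. By (c) and rotation, $\beta_1,\dots,\beta_5$ are the only tight bisections.

By (a), $F=\{e_1,\dots,e_5\}$, and so $y_e=\eta$ on $F$. From $5\eta=Y=4\eta+1$ we get $\eta=1$ and $Y=5$. Every cut $\delta(f)$ contains at least two edges of the cycle, so (5.2) gives $c_f\ge0$. $\square$

### 5.2 Characterization of Integral $\mathcal Q$

**Theorem 5.1.** *Let $2\le L\le U<n$. Then*

$$\mathcal P^{lu}(n,L,U)=\mathcal P^l(n,L)\cap\mathcal P^u(n,U)$$

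*if and only if $U\lfloor n/L\rfloor\le n+1$ or $(n,L,U)=(6,2,4)$.*

*Proof.* Sufficiency follows from Theorem 4.1 and Proposition 5.2. For necessity, suppose $kU\ge n+2$ and $(n,L,U)\ne(6,2,4)$. Then $L<U$, $k\ge q+1$ and $\mathcal P^{lu}\ne\emptyset$. By Proposition 4.1, we may assume $r\ge L$.

*Case 1: $k=q+1$.* Here $U-r=kU-n\ge2$. Put $n'=U+r$. Since $n<(q+2)L$,

$$n'=n-(q-1)U<3L\le3r.$$

Thus every sc-partition of $n'$ nodes has exactly two subcliques, each of size at least $r$. Also $(r,U)\ne(2,4)$. Proposition 5.1 gives

$$\mathcal P^{lu}(n',L,U)=\mathcal P^{lu}(n',r,U)\subsetneq\mathcal Q(n',r,U)\subseteq\mathcal Q(n',L,U).$$

Now apply Lemma 5.1 $q-1$ times with $b=U$.

*Case 2: $k\ge q+2$ and $r>L$.* Put $r'=\min\{L-1,r-L\}\ge1$ and $n'=qU+r'$. If $r'=r-L$, then $n'=n-L\ge(q+1)L$. If $r'=L-1$, then $n'\ge q(L+1)+L-1\ge(q+1)L$. In both cases $n'\le(q+1)U$, so $\mathcal P^{lu}(n',L,U)\ne\emptyset$ and Proposition 4.1 applies to $n'$. Since $L\le n-n'\le U$, Lemma 5.1 completes this case.

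*Case 3: $k\ge q+2$ and $r=L$.* If $q=1$, then $n=U+L\ge3L$, so $U\ge L+2$ and Proposition 5.1 applies. If $q\ge2$, then $n-L=(q-1)U+U$ falls under Case 2, and we apply Lemma 5.1 with $b=L$. $\square$

**Corollary 5.1.** *Let $2\le L\le U<n$. If $\mathcal P^{lu}$ is full-dimensional and $(n,L,U)\ne(6,2,4)$, then it has a facet-defining inequality that is valid for neither $\mathcal P^l$ nor $\mathcal P^u$.*

*Proof.* Theorem 4.1 gives $kU\ge n+2$. Take a facet-defining inequality violated by a point of $\mathcal Q\setminus\mathcal P^{lu}$. $\square$

The two bounds do not play symmetric roles. For example, $\mathcal P^{lu}(33,8,10)$ and $\mathcal P^{lu}(39,8,10)$ both have codimension one, and they fall under the same case of [8, Theorem 4.1]. Only the second equals its $\mathcal Q$. Table 1 summarizes the classification.

| Condition | $\mathcal P^{lu}$ | $\mathcal Q=\mathcal P^{lu}$ |
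|---|---|---|
| $kU<n$ | empty | yes |
| $kU=n$ | sizes $U,\dots,U$ | yes |
| $kU=n+1$ | sizes $U,\dots,U,U-1$ | yes |
| $kU\ge n+2$ | non-empty | only for $(6,2,4)$ |

Table 1: Integrality of $\mathcal Q$ for $2\le L\le U<n$, where $k=\lfloor n/L\rfloor$.

## 6 More on $\mathcal Q$

We now measure the difference between $\mathcal Q$ and $\mathcal P^{lu}$, first in terms of subclique sizes and then in terms of complexity.

### 6.1 Relaxing the Size Bounds

One might hope that every point of $\mathcal Q$ satisfies both bounds after they have been moderately relaxed. The following proposition gives a very weak guarantee of this kind. Theorem 6.1 shows that, for $L<U$ and large $n$, almost nothing more is true.

**Proposition 6.1.** *If $U\le n/2$, then $\mathcal Q(n,L,U)\subseteq\mathcal P^{lu}(n,L,n-L)$.*

*Proof.* Let $w\in\mathcal Q$. Among its representations in $\mathcal P^l$, choose one giving $\mathbf 1$ the least probability. It suffices to show that this probability is zero. Suppose it is positive. For a partition $\pi$ with $s\ge3$ subcliques, (2.1) gives

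$$w^\pi+\big(\tfrac s2-1\big)\mathbf 1=\tfrac12\sum_i(\mathbf 1-\chi^{N_i}).$$

Both sides have total coefficient $s/2$. If $\pi$ were used, this identity would let us decrease the probability of $\mathbf 1$ within $\mathcal P^l$. So every partition used has at most two subcliques. Then $n+2w(E)>n^2/2\ge nU$, contradicting $w\in\mathcal P^u$. $\square$

**Theorem 6.1.** *Let $2\le L<U<n$ and $n\ge L(L+3)$. There is a point $w\in\mathcal Q(n,L,U)$ such that every representation of $w$ uses a singleton or a subclique of size $n-L-1$. In particular,*

$$\mathcal Q(n,L,U)\not\subseteq\mathcal P^{lu}(n,2,n-L-2).$$

*Proof.* Let $m=2L-1$. Split $V$ into a cycle $C=\mathbb Z_m$, a node $z$, and a set $N$ of $\nu=n-2L$ nodes. For $i\in\mathbb Z_m$, put

$$H_i=\{i+1,\dots,i+L-1\},\qquad K_i=C\setminus H_i.$$

Since $\nu\ge L(L+1)$, the set $N$ has a partition into subcliques of sizes $L$ and $L+1$, at least two of which have size $L$. Let $e$ be its number of inner edges, and let $\rho$ be a uniformly random relabelling of it. Moving a node between two subcliques of size $L$ gives $e+1$ inner edges. So $\mathcal P^u(\nu,U)$ contains every constant vector with coordinate sum in $[0,e+1]$.

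*A representation in $\mathcal P^l$.* Fix a small $\varepsilon>0$. Take $(H_0\cup N,\,K_0+z)$ with probability $\varepsilon$. Take $(H_i+z,\,K_i,\,\rho)$ with probability $1/m$ for $i\ne0$, and with probability $1/m-\varepsilon$ for $i=0$. Let $w$ be the mean. Then $w\in\mathcal P^l$, and

$$w_{zu}=\frac{L-1}m-\varepsilon\quad(u\in H_0),\qquad w_{zu}=\frac{L-1}m+\varepsilon\quad(u\in K_0). \tag{6.1}$$

The coordinates between $H_0$ and $N$ equal $\varepsilon$, and those between $K_0+z$ and $N$ vanish. Inside $N$, the vector is constant, with sum $e_\varepsilon=(1-\varepsilon)e+\varepsilon\binom\nu2$.

*A representation in $\mathcal P^u$.* For each $i$, take the following partitions of $C+z$:

$$(H_i+z,K_i),\qquad(H_i,K_i+z),\qquad(H_i,K_i,\{z\}).$$

Give them probabilities $\frac1{2m}$, $\frac{L-1}{2Lm}$ and $\frac1{2Lm}$, respectively. For $i=0$, transfer probability $\varepsilon$ from the first to the second. Each $i$ has total probability $1/m$, so the mean agrees with $w$ inside $C$. Each node of $C$ lies in $L-1$ of the sets $H_i$ and in $L$ of the sets $K_i$, so (6.1) also holds.

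Reserve probability $\varepsilon\nu$ from the outcome $(H_0,K_0,\{z\})$. On this event, add one uniformly random node of $N$ to $H_0$ and leave the other nodes of $N$ as singletons. Outside this event, partition $N$ separately, using a representation in $\mathcal P^u(\nu,U)$ of the constant vector with sum $e_\varepsilon/(1-\varepsilon\nu)$. For small $\varepsilon$ this sum is at most $e+1$. The resulting mean is $w$, and all subcliques have size at most $U$.

*Representations without singletons.* Consider any representation of $w$ that uses no singleton. In each partition used, no node of $K_0+z$ shares a subclique with a node of $N$.

Each bipartition $(H_i,K_i)$ cuts a path of $L$ consecutive nodes of $C$ at most once. Hence

$$w_{uv}+w_{vx}-w_{ux}=1$$

whenever $u,v,x$ occur in this order on such a path. Every partition used satisfies these equations.

The cycle edges cut by a partition divide $C$ into runs. Every run has at least $L-1$ nodes, since otherwise a node of the run and the two nodes flanking the run would violate one of these equations. For $L\ge3$ we have $3(L-1)>m$, so at most two cycle edges are cut. The same holds for $L=2$: if all three edges were cut, at most one node of $K_0$ could be with $z$, and the other would be a singleton.

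The mean number of cut cycle edges is $2$. So every partition used restricts to some $(H_i,K_i)$ on $C$. As $z$ is not a singleton, it joins $H_i$ or $K_i$. By (6.1), $w(z,C)=L-1+\varepsilon$. Hence the event $\mathcal E$ that $z$ joins the larger run has probability exactly $\varepsilon$.

Fix $u\in H_0$ and $v\in N$. If $u$ and $v$ share a subclique, then this subclique avoids $K_0+z$. It therefore meets $C$ exactly in $H_0$, and $\mathcal E$ occurs. Since $w_{uv}=\varepsilon$, the nodes $u$ and $v$ are together whenever $\mathcal E$ occurs. This holds for every $v\in N$. Thus $H_0\cup N$, which has $n-L-1$ nodes, is a subclique with probability $\varepsilon$. $\square$

Suppose $2\le L'\le L<U$ and $n\ge\max\{2U,L(L+3)\}$. By the last two results, the least $M$ with $\mathcal Q(n,L,U)\subseteq\mathcal P^{lu}(n,L',M)$ is $n-L-1$ or $n-L$. We do not determine which.

### 6.2 Recognizing the Points of $\mathcal P^{lu}$ in $\mathcal Q$

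Call a random bit *fair* if it equals $1$ with probability $1/2$. We use the NP-completeness of membership in the cut polytope (Pitowsky [10] proves it for the linearly equivalent correlation polytope; see also [3]). The problem can be stated as follows. Given rationals $d_{ij}\in[0,1]$ for $1\le i<j\le t$, decide whether there are fair bits $X_1,\dots,X_t$ with $\Pr(X_i\ne X_j)=d_{ij}$.

**Theorem 6.2.** *Fix $L\ge2$ and $U\ge L+2$. It is NP-complete to decide whether a rational point $w$ lies in $\mathcal P^{lu}(n,L,U)$, even if the input includes a representation of $w$ in $\mathcal P^l(n,L)$ and a representation of $w$ in $\mathcal P^u(n,U)$.*

*Proof.* The problem is in NP by Carathéodory's theorem.

Given $(d_{ij})$, we build a directed multigraph. For each $i$, take a directed path through vertices $a_{ij}$, $j\ne i$. For each ordered pair $(i,j)$, add new vertices and four arcs

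$$a_{ij}\longrightarrow l_{ij}\rightrightarrows u_{ij}\longrightarrow s_{ij},\qquad\text{where }s_{ij}=s_{ji}.$$

The set $V$ has one node for each arc, and a set $O_v$ of nodes for each vertex $v$. We take $|O_{l_{ij}}|=L-1$, $|O_{u_{ij}}|=U-2$, and $|O_v|=L$ for all other vertices.

An assignment of bits to the arcs defines a partition. The node of an arc joins the set at its head if its bit is $1$, and the set at its tail otherwise. Denote the bits of the four displayed arcs, from left to right, by $x_{ij},y_{ij},y'_{ij},x'_{ij}$. Call a random assignment *admissible* if all bits are fair and:

- the arcs meeting at $a_{ij}$ carry equal bits;
- the three bits at $l_{ij}$ are pairwise independent, as are the three bits at $u_{ij}$;
- $\Pr(x'_{ij}\ne x'_{ji})=d_{ij}$.

These conditions prescribe exactly the joint distribution of every two arcs with a common endpoint. For fair bits, these distributions determine the mean vector of the partition and are determined by it. So all admissible assignments have the same mean $w$.

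Conversely, every representation of $w$ comes from an admissible assignment. Indeed, the $0/1$ coordinates keep each $O_v$ together and keep different sets $O_v$ apart. A tight triangle inequality then puts the node of each arc with the set at its head or its tail.

In an admissible assignment, the sets at $a_{ij}$ and $s_{ij}$ receive at most two nodes each, so they respect both bounds. Since $U\ge L+2$, only two violations can occur:

- the subclique at $l_{ij}$ is too small when $(x_{ij},y_{ij},y'_{ij})=(0,1,1)$;
- the subclique at $u_{ij}$ is too large when $(x'_{ij},y_{ij},y'_{ij})=(0,1,1)$.

For three pairwise independent fair bits, patterns of the same parity are equally likely. Hence the lower bound is always respected if and only if every sum $x_{ij}+y_{ij}+y'_{ij}$ is always odd. Likewise, the upper bound is always respected if and only if every sum $x'_{ij}+y_{ij}+y'_{ij}$ is always odd.

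We now give the two representations, adding bits modulo $2$. Let $x,y,x'$ be fair bits and let $\xi$ be uniform on $[0,1]$, all independent. Give the bit $x$ to every arc incident with some $a_{ij}$, and set $y_{ij}=y$. For $i<j$, set $x'_{ij}=x'$, and let $x'_{ji}$ differ from $x'$ exactly when $\xi<d_{ij}$. The two choices

$$y'_{ij}=1+x+y\qquad\text{and}\qquad y'_{ij}=1+x'_{ij}+y$$

are both admissible. They represent $w$ in $\mathcal P^l$ and in $\mathcal P^u$, respectively. Each has at most $8\big(\binom t2+1\big)$ outcomes and can be written down in polynomial time.

If $w\in\mathcal P^{lu}$, then some admissible assignment satisfies both parity conditions, so $x'_{ij}=x_{ij}$ always. The bit $x_{ij}$ does not depend on $j$; call it $X_i$. Then $\Pr(X_i\ne X_j)=d_{ij}$.

Conversely, suppose such bits $X_i$ exist, and take an independent fair bit $y$. Give $X_i$ to the arcs of the $i$-th path, and set

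$$x_{ij}=x'_{ij}=X_i,\qquad y_{ij}=y,\qquad y'_{ij}=1+X_i+y.$$

This assignment is admissible and satisfies both parity conditions. Hence $w\in\mathcal P^{lu}$. $\square$

Theorems 5.1 and 6.1 cover the case $U=L+1$, but the reduction above does not. We leave the complexity of that case open.

## References

[1] F. Barahona and A. R. Mahjoub. On the cut polytope. *Mathematical Programming*, 36:157–173, 1986.

[2] S. Borgwardt and C. Viss. Circuit walks in integral polyhedra. arXiv:1712.01933.

[3] M. M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[4] A. Frank. *Connections in Combinatorial Optimization*. Oxford University Press, 2011.

[5] M. Grötschel and Y. Wakabayashi. Facets of the clique partitioning polytope. *Mathematical Programming*, 47:367–387, 1990.

[6] X. Ji and J. E. Mitchell. Branch-and-price-and-cut on the clique partitioning problem with minimum clique size requirement. *Discrete Optimization*, 4:87–102, 2007.

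[7] M. Labbé and F. A. Özsoy. Size-constrained graph partitioning polytopes. *Discrete Mathematics*, 310(24), 2010.

[8] F. A. Özsoy and M. Labbé. Size-constrained graph partitioning polytope. Part I: Dimension and trivial facets. Technical Report 577, Université Libre de Bruxelles, 2007.

[9] F. A. Özsoy and M. Labbé. Size-constrained graph partitioning polytope. Part II: Non-trivial facets. Technical Report 578, Université Libre de Bruxelles, 2007.

[10] I. Pitowsky. Correlation polytopes: their geometry and complexity. *Mathematical Programming*, 50:395–414, 1991.

[11] M. M. Sørensen. $b$-tree facets for the simple graph partitioning polytope. *Journal of Combinatorial Optimization*, 8:151–170, 2004.
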